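# A Hall-Type Condition for Worker-Level Private Label Aggregation in Mobile Crowd Sensing Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A worker in a mobile crowd sensing (MCS) system usually reports on a bundle of tasks. The INCEPTION framework of Jin et al. pays her once for a privacy loss $\epsilon$, but its guarantee covers a single report. We ask which sets of workers allow *any* mechanism to protect each worker's whole bundle with pure $\epsilon$-differential privacy, while publishing each task's label with error probability at most $\gamma$. We consider binary tasks and independent labels of known reliability, with $\epsilon\le1$ and $\gamma\le\min\{\epsilon,1/4\}$. In this setting we answer the question up to an absolute constant, for all bundles and reliability levels. The answer is a Hall-type condition: the information that workers can privately supply about a randomly thinned set of tasks must cover the entropy of that set. Our constant is large, and our aggregation mechanism takes exponential time. The condition itself can be tested, up to a constant factor, in polynomial time. Given enough competition, it supports a truthful auction with a bicriteria guarantee on social cost.**

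***Index Terms*—Worker-level differential privacy, data aggregation, lower bound, incentive mechanism, mobile crowd sensing.**

## I. Introduction

An MCS platform must decide whom to hire before it sees any data, so it needs a test of whether a set of workers is good enough. INCEPTION [1] applies such a test to each task separately. For a binary task $j$, it requires $\sum_i(2\theta_{i,j}-1)^2\ge2\ln(1/\gamma)$, where $\theta_{i,j}$ is the probability that winner $i$ labels the task correctly. It then perturbs each aggregated result independently.

This leaves two gaps. First, privacy is proved for one entry of the data matrix, so a worker who labels $b$ tasks is guaranteed only $b\epsilon$. Second, the error bound proved for a perturbed label is $(1+\gamma)/2$ [1, Th. 10], which a coin flip also meets. We determine what it takes to close both gaps.

On one hand, no task-by-task test can be right. A worker has a single privacy budget, and the tasks in her bundle compete for it. On the other hand, dividing that budget among the tasks can waste a polynomial factor. Selecting all labels jointly avoids this waste, but the usual analysis then bounds only the total number of errors, which could all fall on the same tasks.

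We introduce a quantity $\kappa_\gamma(\mathcal S)$, the *coverage* of a winner set $\mathcal S$. For binary tasks with independent labels, $\epsilon\le1$ and $\gamma\le1/4$, our contributions are the following.

- **Lower bound.** Every worker-level private, $\gamma$-accurate mechanism needs coverage at least $1/24$ (Theorem 1).
- **Matching mechanism.** If $\gamma\le\epsilon$, then coverage $2^{19}$ suffices for an exponential-time mechanism (Theorem 2). For $\gamma>\epsilon$, we need an extra factor $\ln\epsilon/\ln\gamma$.
- **Incentive mechanism.** Suppose $\gamma\le\epsilon$ and coverage $2^{25}$ is available without any one bidder. Then a truthful polynomial-time auction buys a sufficient set. Its social cost is within a logarithmic factor of the cheapest set of coverage $2^{25}$ (Theorem 3).
- **Separation.** For $\gamma\le\epsilon$, there are instances with $K$ tasks on which every task-by-task mechanism needs $\Omega(\sqrt K)$ times the optimal number of workers (Theorem 4).

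## II. Related Work

Without privacy, the optimal error exponent of label aggregation is known [2], and tasks with known reliability levels do not interact. Private aggregation of sparse crowd labels has been studied with an untrusted platform [3]. Here, as in [1], the platform is trusted.

The closest results concern identically distributed data. Canonne et al. [4] characterize private testing of two hypotheses up to constants, which covers one task with identical workers. Jacobsen et al. [5] find the largest asymptotic divergence that a private mechanism can preserve. Bun et al. [6] select among many hypotheses, with a total variation guarantee for the whole distribution. Steinke and Ullman [7] release marginals optimally when every user contributes to every coordinate. Krichene et al. [8] allocate each user's budget among her tasks to reduce the total risk of multi-task learning. In contrast, we give a necessary and sufficient condition for the error of *each* task, under arbitrary bundles and reliability levels.

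Several of our tools are borrowed. The lower bound combines packing and Fano arguments [9], [10] with a coupling like those in [4], [5]. Algorithm 1 is an exponential mechanism [11] over pairwise tests, following [6]. Lemma 4 uses the container method [12], with greedy fingerprints like those in [13]. The credits in Algorithm 2 resemble the update policies of [14]. The auction uses greedy submodular covering [15] and the pricing rule of [1].

## III. Preliminaries

### A. System Overview

There is a set $\mathcal N$ of $N$ workers and a set $\mathcal T$ of $K$ tasks, with unknown ground truth $x^*\in\{\pm1\}^{\mathcal T}$. An auction selects winners $\mathcal S\subseteq\mathcal N$. Winner $i$ reports a label $X_{i,j}\in\{\pm1\}$ for each task $j$ in her bundle $\Gamma_i$, and we call these labels her *row*. The platform publishes $Y\in\{\pm1\}^{\mathcal T}$. Winners, bundles and reliability levels are public.

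**Definition 1 (Worker-Level Privacy):** A mechanism $M$ is *$\epsilon$-private* if $\Pr[M(X)=y]\le e^\epsilon\Pr[M(X')=y]$ for all $y$ and all label matrices $X,X'$ that differ in one row.

Throughout, $0<\epsilon\le1$ and $0<\gamma\le1/4$.

### B. Reliability Level Model

Given $x^*$, all labels are independent, and $\Pr[X_{i,j}=x_j^*]=\theta_{i,j}\ge1/2$. Let $q_{i,j}=(2\theta_{i,j}-1)^2$ for $j\in\Gamma_i$, and $q_{i,j}=0$ otherwise. Write $q_i(A)=\sum_{j\in A}q_{i,j}$. We use the following case of a result of Kontorovich [16, Ths. 1 and 3].

**Fact 1:** Let $B\subseteq\Gamma_i$, and take two ground truths that are opposite on $B$. The total variation distance $v$ between the two laws of $(X_{i,j})_{j\in B}$ satisfies
$$\tfrac16\min\{1,\sqrt{q_i(B)}\}\le v\le\min\{1,\sqrt{q_i(B)}\}.$$

### C. Auction Model

We keep the model of [1]. Worker $i$ has cost $c_i=c_i^s+c_i^p\epsilon\ge0$ for any subset of her true bundle $\Gamma_i^*$, and infinite cost for any other bundle. She bids $(\Gamma_i,b_i^s,b_i^p)$, and her virtual price is $b_i=b_i^s+b_i^p\epsilon\ge0$. A winner's utility is her payment minus her cost, and a loser's utility is zero. The *social cost* is $c(\mathcal S)=\sum_{i\in\mathcal S}c_i$.

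### D. Design Objective

**Definition 2 (Feasibility):** A mechanism is *$\gamma$-accurate* if $\Pr[Y_j\ne x_j^*]\le\gamma$ for every task $j$ and every $x^*$. A winner set is *feasible* if some mechanism on its labels is $\epsilon$-private and $\gamma$-accurate.

We aim to characterize the feasible sets and to buy one by auction. The auction should be *truthful* (a true bid maximizes utility) and *individually rational* (a true bid gives nonnegative utility).

## IV. Design Details

We first derive the condition that every design must meet. We then give the matching aggregation mechanism and the auction.

### A. Coverage Condition

*1) Mathematical Formulation:* Define
$$\phi(u)=\min\{u,\ \epsilon\sqrt u,\ \epsilon\},\qquad F_{\mathcal S}(A)=\sum_{i\in\mathcal S}\phi(q_i(A)).$$
The function $\phi$ is concave and nondecreasing, and
$$\phi(u)=\min\{\epsilon,\sqrt u\}\min\{1,\sqrt u\},\qquad \epsilon\min\{1,u\}\le\phi(u)\le\min\{1,u\}.\tag{1}$$
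Hence $F_{\mathcal S}$ is a *polymatroid function*: it is monotone, submodular and zero on the empty set. Let $A_\rho$ be the random subset of $A$ that keeps each element independently with probability $\rho$.

**Definition 3 (Coverage):** For a polymatroid function $G$ and $0<\eta\le1/2$, let
$$\kappa_\eta(G)=\min_{A\ne\emptyset}\ \min_{\eta\le\rho\le1/2}\ \frac{\mathbb E[G(A_\rho)]}{|A|\,\rho\ln(1/\rho)}.\tag{2}$$
The coverage of a winner set is $\kappa_\eta(\mathcal S)=\kappa_\eta(F_{\mathcal S})$.

The denominator is of the order of the entropy of $A_\rho$. At $\rho=1/2$, a lower bound on the ratio is a weighted form of Hall's marriage condition. At $|A|=1$ and $\rho=\gamma$, it has the form of INCEPTION's constraint, with $\phi(q_{i,j})$ in place of $q_{i,j}$. Section V shows that the densities in between cannot be omitted.

*2) Analysis:* We begin with basic properties of coverage.

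**Lemma 1:** For a polymatroid function $G$, the ratio $\mathbb E[G(A_\rho)]/\rho$ is nonincreasing in $\rho$. Moreover, $\kappa_{\eta^t}(G)\ge\kappa_\eta(G)/t$ for $t\ge1$, and $G(A)\ge\kappa_\eta(G)|A|/3$.

*Proof:* Order the elements of a set $B$. The marginal value of an element over its sampled predecessors is at least its marginal value over all its predecessors. Hence $\mathbb E[G(B_p)]\ge pG(B)$ for $p\in[0,1]$. Taking $B=A_\rho$ proves the first claim. The second follows because $\ln(1/\rho)\le t\ln(1/\eta)$ for $\rho\in[\eta^t,\eta]$. The third follows from $G(A)\ge\mathbb E[G(A_{1/2})]$ and $(\ln2)/2>1/3$. □

Next, we bound what a private mechanism can reveal about a set of tasks.

**Lemma 2:** Let $\mu_x$ be the output law of an $\epsilon$-private mechanism under ground truth $x$. If $x$ and $x'$ differ exactly on $A$, then $\mathrm{KL}(\mu_x\|\mu_{x'})\le3F_{\mathcal S}(A)$.

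*Proof:* Call winner $i$ *weak* if $q_i(A)\le\epsilon^2/4$, and *strong* otherwise. A label on $j\in A$ with $d=\sqrt{q_{i,j}}\le1/2$ has divergence $d\ln\frac{1+d}{1-d}\le3d^2$. So the two laws of a weak row have divergence at most $3q_i(A)=3\phi(q_i(A))$.

By Fact 1, the two versions of a strong row can be coupled to differ with probability at most
$$\min\{1,\sqrt{q_i(A)}\}\le2\phi(q_i(A))/\epsilon.$$
Fix the weak rows. If $k$ of the coupled rows differ, the output laws are within a factor $e^{k\epsilon}$, so their divergence is at most $k\epsilon$. By joint convexity, the divergence of the outputs given the weak rows is at most $2\sum_{i\text{ strong}}\phi(q_i(A))$. The chain rule and data processing complete the proof. □

**Theorem 1:** Every feasible winner set has $\kappa_\gamma(\mathcal S)\ge1/24$.

*Proof:* Fix $A\ne\emptyset$ and $\rho\in[2\gamma,1/2]$. Let $x^*$ equal $-1$ on $A_\rho$ and $+1$ elsewhere. By Lemma 2,
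$$I(x^*;Y)\le\mathbb E[\mathrm{KL}(\mu_{x^*}\|\mu_{\mathbf 1})]\le3\,\mathbb E[F_{\mathcal S}(A_\rho)].$$
Let $h$ be the binary entropy in nats. Fano's inequality, applied to each task of $A$, gives
$$I(x^*;Y)\ge|A|\big(h(\rho)-h(\gamma)\big)\ge|A|\big(h(\rho)-h(\rho/2)\big).$$
Since $h'(t)=\ln\frac{1-t}{t}$ is convex on $(0,1/2]$,
$$h(\rho)-h(\rho/2)\ge\frac\rho2\ln\Big(\frac4{3\rho}-1\Big)\ge\frac\rho4\ln\frac1\rho.$$
Thus $\kappa_{2\gamma}(\mathcal S)\ge1/12$. As $(2\gamma)^2\le\gamma$, Lemma 1 gives the result. □

In particular, $\epsilon|\mathcal S|\ge F_{\mathcal S}(\mathcal T)\ge K/72$. The platform must therefore hire at least $K/(72\epsilon)$ workers, even if each labels every task perfectly.

### B. Data Aggregation and Perturbation Mechanism

*1) Proposed Mechanism:* Algorithm 1 labels a set of tasks jointly. Each winner casts one weighted vote in each comparison of two candidate label vectors. Here $\mathrm{sign}(0)=0$.

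> **Algorithm 1** Private Tournament
>
> **Input:** a task set $T$, and the labels on sub-bundles $\Lambda_i\subseteq\Gamma_i\cap T$.
>
> 1. For all $y,z\in\{\pm1\}^T$ and each winner $i$, let $B=\{j\in\Lambda_i:y_j\ne z_j\}$. Let $L_y$ and $L_z$ be the likelihoods of her labels on $B$ under $y$ and $z$. Set
> $$g_i(y,z)=\mathrm{sign}(L_y-L_z),\qquad\lambda_i(y,z)=\tfrac1{16}\min\{\epsilon,\sqrt{q_i(B)}\}.$$
> 2. Set $V(y,z)=\sum_i\lambda_i(y,z)g_i(y,z)$ and $H(y)=\min_zV(y,z)$.
> 3. **Return** $y$ with probability proportional to $e^{H(y)}$.

Algorithm 2 runs this tournament on rapidly growing prefixes of an ordering of the tasks. A short prefix needs little total effort, so the winners who are busy with it can be excused from much longer prefixes. This keeps the privacy loss independent of the number of prefixes. The parameters are
$$\sigma=\min\{\gamma,\epsilon\},\qquad\eta=\sigma^{32},\qquad R=\lceil\sigma^{-16}\rceil,\qquad D=2^{14}\ln(1/\eta).$$

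> **Algorithm 2** Layered Aggregation
>
> **Input:** the winners' labels, and an ordering $\pi$ of $\mathcal T$.
>
> 1. For levels $\ell=1,2,\dots$, let $T_\ell$ be the first $\min\{K,R^\ell\}$ tasks. Stop once $T_\ell=\mathcal T$.
> 2. For each level $\ell$, give every task of $T_\ell$ credit $0$. Then, for each winner $i$ in turn:
>    - let $\Lambda_{i,\ell}$ be the tasks of $\Gamma_i\cap T_\ell$ with credit below $D$;
>    - let her *load* be $m_{i,\ell}=\min\{1,q_i(\Lambda_{i,\ell})\}$;
>    - add $\epsilon q_{i,j}/\max\{1,q_i(\Lambda_{i,\ell})\}$ to the credit of each $j\in\Lambda_{i,\ell}$.
> 3. *Excuse* winner $i$ from level $\ell$ if $m_{i,\ell}<4\epsilon^{-2}m_{i,\ell'}$ for some $\ell'\le\ell-2$.
> 4. Run Algorithm 1 on each $T_\ell$ with fresh randomness, using the sub-bundles $\Lambda_{i,\ell}$ of the winners not excused.
> 5. **Return** for each task its label from the first level that contains it.

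Steps 1–3 do not read the labels. The final mechanism draws $\pi$ from a public distribution, which we obtain in Theorem 2.

*2) Analysis:* We first analyze a single tournament.

**Lemma 3:** Changing winner $i$'s row changes the logarithm of each output probability of Algorithm 1 by at most $\frac14\min\{\epsilon,\sqrt{q_i(\Lambda_i)}\}$. With $G(A)=\sum_i\phi(q_i(A\cap\Lambda_i))$, the expected number of wrong labels is at most
$$2\ln\sum_{A\subseteq T}e^{|A|-G(A)/128}.$$

*Proof:* The change moves every $V(y,z)$, and hence every $H(y)$, by at most $\frac18\min\{\epsilon,\sqrt{q_i(\Lambda_i)}\}$. Normalization at most doubles this.

Let $x$ be the ground truth on $T$, and let $y$ differ from $x$ exactly on $A$. Put $u_i=q_i(A\cap\Lambda_i)$, $a_i=\min\{1,\sqrt{u_i}\}$ and $\lambda_i=\lambda_i(x,y)\le a_i/16$. Negating the labels on $A\cap\Lambda_i$ swaps their laws under $x$ and $y$. Hence $\mathbb E[g_i(x,y)]$ equals the total variation distance between these laws, which is at least $a_i/6$ by Fact 1. Hoeffding's lemma and (1) give
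$$\ln\mathbb E\big[e^{-\lambda_ig_i(x,y)}\big]\le-\frac{\lambda_ia_i}6+\frac{\lambda_i^2}2\le-\frac{\lambda_ia_i}8=-\frac{\phi(u_i)}{128}.$$
As $V$ is antisymmetric and the rows are independent, $\mathbb E[e^{V(y,x)}]\le e^{-G(A)/128}$.

Let $d$ denote Hamming distance, and put $W=\sum_ye^{d(y,x)+V(y,x)}$. We have $H(y)\le V(y,x)$ and $e^{-H(x)}=\max_ze^{V(z,x)}\le W$. Therefore
$$\mathbb E\big[e^{d(Y,x)}\mid X\big]\le e^{-H(x)}\sum_ye^{d(y,x)+H(y)}\le W^2.$$
Two applications of Jensen's inequality give $\mathbb E[d(Y,x)]\le2\ln\mathbb E[W]$, which proves the lemma. □

The sum in Lemma 3 ranges over all error patterns, whereas coverage inspects only independently thinned sets. The next lemma shows that these are enough.

**Lemma 4:** If $G$ is a polymatroid function on $T\ne\emptyset$ with $\kappa_\eta(G)\ge32$, then $\sum_{A\subseteq T}e^{-G(A)}\le e^{2\eta|T|}$.

*Proof:* Let $\rho_s=2^{-2^s}$ and $\tau_s=16\ln(1/\rho_s)$ for $s\ge0$. Let $r$ be the largest $s$ with $\rho_s\ge\eta$, so that $\rho_r^2<\eta$. Write $G(j\mid B)=G(B\cup\{j\})-G(B)$.

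For $s\le r$ and any $B$, the set $C=\{j:G(j\mid B)<\tau_s\}$ satisfies
$$2\tau_s\rho_s|C|\le\mathbb E[G(C_{\rho_s})]\le G(B)+\tau_s\rho_s|C|,$$
by coverage, monotonicity and submodularity. Hence
$$|C|\le G(B)/(\tau_s\rho_s).\tag{3}$$

We now bound the number $n(t)$ of sets $A$ with $G(A)\le t$. Given such a set, start with $B=\emptyset$ and $C_{r+1}=T$. For $s=r,\dots,0$, repeatedly add to $B$ the least $j\in A$ with $G(j\mid B)\ge\tau_s$, until none remains. Let $J_s$ be the set added in this round, and let $C_s=\{j:G(j\mid B)<\tau_s\}$ at its end. Then:

- $A\subseteq C_s$ and $J_s\subseteq C_{s+1}$;
- $C_s$ is determined by $J_r,\dots,J_s$, and $|C_s|\le t/(\tau_s\rho_s)$ by (3);
- $\sum_s\tau_s|J_s|\le G(A)\le t$.

Give $A$ the weight $\prod_s\rho_s^{4|J_s|}$, which is at least $e^{-t/4}$ by the last property. Sum the weights over $A\subseteq C_0$, then over $J_0$, then $J_1$, and so on. Using $\sum_{J\subseteq C}z^{|J|}\le e^{z|C|}$, we get
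$$n(t)e^{-t/4}\le2^{t/(\tau_0\rho_0)}\exp\Big(t\sum_{s<r}\frac{\rho_s^4}{\tau_{s+1}\rho_{s+1}}+\rho_r^4|T|\Big).$$
The first factor on the right equals $e^{t/8}$. The sum over $s$ equals $\sum_{s<r}\rho_s^2/\tau_{s+1}<1/8$. Thus $n(t)\le e^{t/2+\eta|T|}$.

Coverage applied to singletons gives $G(A)\ge2\tau_r$ for $A\ne\emptyset$. Therefore
$$\sum_{A\ne\emptyset}e^{-G(A)}\le\int_{2\tau_r}^\infty n(t)e^{-t}\,dt\le2\rho_r^{16}e^{\eta|T|}\le\eta e^{\eta|T|}.$$
Adding the empty set gives at most $(1+\eta)e^{\eta|T|}\le e^{2\eta|T|}$. □

We turn to the privacy and accuracy of Algorithm 2.

**Lemma 5:** Algorithm 2 is $\epsilon$-private for every ordering.

*Proof:* Fix a winner, and list the even levels from which she is not excused in decreasing order. Her first load is at most $1$, and each later load is at most $\epsilon^2/4$ times the one before. By Lemma 3, her total privacy loss on these levels is at most
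$$\tfrac14\big(\epsilon+\epsilon/2+(\epsilon/2)^2+\cdots\big)\le\epsilon/2.$$
The odd levels contribute at most $\epsilon/2$ in the same way. □

**Lemma 6:** Suppose $\kappa_\sigma(\mathcal S)\ge2^{19}$. For every ordering and every $k\le K$, Algorithm 2 mislabels at most $\gamma k$ of the first $k$ tasks in expectation.

*Proof:* Fix a level $\ell$. For $A\subseteq T_\ell$, let $G_\ell(A)=\sum_{i\in\mathcal S}\phi(q_i(A\cap\Lambda_{i,\ell}))$, where the sum includes the excused winners.

We first show that step 2 preserves coverage. Let $P$ be the set of tasks whose final credit is below $D$. Every $\Lambda_{i,\ell}$ contains $\Gamma_i\cap P$. Also, by (1), the credit that winner $i$ gives to $A$ is at most $\phi(q_i(A\cap\Lambda_{i,\ell}))$. Hence
$$G_\ell(A)\ge\max\{F_{\mathcal S}(A\cap P),\ D|A\setminus P|\}.$$
Lemma 1 gives $\kappa_\eta(\mathcal S)\ge2^{14}$, and $D\ge2^{14}\ln(1/\rho)$ for $\rho\ge\eta$. One of $A\cap P$ and $A\setminus P$ contains at least half of $A$, so $\kappa_\eta(G_\ell)\ge2^{13}$. Then $|A|\le G_\ell(A)/256$ by Lemma 1, and Lemma 4 applies to $G_\ell/256$. This gives
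$$\sum_{A\subseteq T_\ell}e^{|A|-G_\ell(A)/128}\le e^{2\eta R^\ell}.\tag{4}$$

Next, we bound the effect of step 3. At any level $\ell'$, winner $i$ hands out total credit $\epsilon m_{i,\ell'}$, and no task receives more than $D+1$ in all. So $\sum_im_{i,\ell'}\le(D+1)R^{\ell'}/\epsilon$. By (1), removing the excused winners lowers each $G_\ell(A)$ by at most
$$\sum_{i\text{ excused}}m_{i,\ell}\le\frac4{\epsilon^2}\sum_{\ell'\le\ell-2}\sum_im_{i,\ell'}\le\frac{8(D+1)R^{\ell-2}}{\epsilon^3}.\tag{5}$$

Since $\sigma\le1/4$, we have $D+1\le2^{19}/\sigma\le\sigma^{-11}$. By Lemma 3, (4) and (5), the expected number of errors at level $\ell$ is at most
$$\frac{(D+1)R^{\ell-2}}{8\epsilon^3}+4\eta R^\ell\le\Big(\frac{\sigma^2}8+8\sigma^{16}\Big)R^{\ell-1}\le\frac\gamma2R^{\ell-1}.$$

Finally, let $\ell\ge1$ be least with $k\le R^\ell$, so that $k\ge R^{\ell-1}$. The first $k$ labels come from levels $1,\dots,\ell$. Their expected errors total at most $\gamma R^{\ell-1}\le\gamma k$. □

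A random ordering turns this guarantee for prefixes into a guarantee for each task.

**Theorem 2:** If $\kappa_{\min\{\gamma,\epsilon\}}(\mathcal S)\ge2^{19}$, then $\mathcal S$ is feasible.

*Proof:* Let $e_j(\pi)$ be the error probability of task $j$ under ordering $\pi$. Negating all labels of a task negates that coordinate in the output law. Hence $e_j(\pi)$ does not depend on $x^*$.

Take any probability vector $w$ on the tasks. Let $\pi$ order them so that $w_1\ge\dots\ge w_K$, and put $w_{K+1}=0$. By Lemma 6,
$$\sum_jw_je_j(\pi)=\sum_k(w_k-w_{k+1})\sum_{j\le k}e_j(\pi)\le\gamma\sum_k(w_k-w_{k+1})k=\gamma.$$
By the minimax theorem for finite games, some distribution over orderings has $\mathbb E_\pi[e_j(\pi)]\le\gamma$ for all $j$. This distribution solves a linear program in public quantities only. Drawing $\pi$ from it and running Algorithm 2 is therefore $\gamma$-accurate, and it is $\epsilon$-private by Lemma 5. □

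**Corollary 1:** Let $\gamma\le\epsilon$ and $\kappa=\kappa_\gamma(\mathcal S)>0$. The least number of independent copies of $\mathcal S$ that together form a feasible set lies between $1/(24\kappa)$ and $\lceil2^{19}/\kappa\rceil$. For $\gamma>\epsilon$, the same holds with $2^{19}$ replaced by $2^{19}\ln\epsilon/\ln\gamma$.

*Proof:* Coverage is proportional to the number of copies. Apply Theorems 1 and 2. In the second case, also use Lemma 1 with $t=\ln\epsilon/\ln\gamma$. □

### C. Incentive Mechanism

*1) Mathematical Formulation:* In this subsection, $\gamma\le\epsilon$. To evaluate the expectations in (2), we replace $\phi$ by the concave, nondecreasing function
$$\tilde\phi(u)=\epsilon\sum_{a=0}^{\lfloor\log_2(1/\epsilon)\rfloor}2^{-a}\big(1-e^{-4^au}\big).$$
Let $\rho_0,\dots,\rho_r$ be the numbers $\rho_s=2^{-2^s}$ that are at least $\gamma$, and define the polymatroid functions
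$$f_{i,s}(A)=\frac{\mathbb E[\tilde\phi(q_i(A_{\rho_s}))]}{2^{23}\rho_s\ln(1/\rho_s)}.$$
They have closed forms, because $\mathbb E[e^{-zq_i(A_\rho)}]=\prod_{j\in A}(1-\rho+\rho e^{-zq_{i,j}})$. We measure the progress of a winner set by
$$U(\mathcal S)=\sum_{s=0}^r\min_{A\subseteq\mathcal T}\Big(K-|A|+\sum_{i\in\mathcal S}f_{i,s}(A)\Big),$$
which lies between $0$ and $U^*=(r+1)K$.

**Lemma 7:** $U$ is monotone and submodular. If $\kappa_\gamma(\mathcal S)\ge2^{25}$, then $U(\mathcal S)=U^*$. If $U(\mathcal S)\ge U^*-1/2$, then $\kappa_\gamma(\mathcal S)\ge2^{19}$.

*Proof:* Monotonicity is clear. Fix $s$, and let $A$ and $A'$ be minimizers for $\mathcal S$ and $\mathcal S'$. Use $A\cap A'$ for $\mathcal S\cup\mathcal S'$, and $A\cup A'$ for $\mathcal S\cap\mathcal S'$. The total contribution of a worker in both sets does not increase, by submodularity of $f_{i,s}$. That of a worker in one set does not increase, by monotonicity. The cardinality terms keep their sum. So $U$ is submodular.

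Next, we show that $\phi/4\le\tilde\phi\le4\phi$. Term $a$ of $\tilde\phi$ lies between one half and all of $\epsilon\min\{2^{-a},2^au\}$. Summing geometric series gives $\tilde\phi(u)\le\min\{2u,4\epsilon\sqrt u,2\epsilon\}$. For the lower bound, keep a single term: $a=0$ if $u\ge1$, and otherwise the largest $a$ with $2^a\le\min\{1/\epsilon,1/\sqrt u\}$.

Thus coverage $2^{25}$ gives $\sum_{i\in\mathcal S}f_{i,s}(A)\ge|A|$ for all $s$ and $A$, so $U(\mathcal S)=U^*$.

Conversely, if $U(\mathcal S)\ge U^*-1/2$, then $\sum_{i\in\mathcal S}f_{i,s}(A)\ge|A|-1/2\ge|A|/2$ for $A\ne\emptyset$. The ratio in (2) is then at least $2^{20}$ at each $\rho_s$. Every $\rho\in[\gamma,1/2]$ lies in some $(\rho_s^2,\rho_s]$ with $s\le r$. By the first claim of Lemma 1, the ratio there is at least $2^{19}$. □

A submodular function can be minimized with polynomially many evaluations and arithmetic operations [17]. Counting real operations, including $\exp$ and $\ln$, at unit cost, we can thus compute $U$ in time polynomial in $N$, $K$ and $\ln(1/\gamma)$. By Lemma 7, this tests coverage up to a constant factor.

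*2) Proposed Mechanism:* Write $U(i\mid\mathcal S)=U(\mathcal S\cup\{i\})-U(\mathcal S)$.

> **Algorithm 3** Coverage Auction
>
> 1. Start with $\mathcal S=\emptyset$. While $U(\mathcal S)<U^*-1/2$, add the worker with $U(i\mid\mathcal S)>0$ who minimizes $b_i/U(i\mid\mathcal S)$. Break ties by index.
> 2. For each winner $i$, rerun step 1 without her. For each worker $k$ selected in that run, let $\mathcal S_k$ be the set selected before $k$. Pay winner $i$
> $$p_i=\max_k\ b_k\,\frac{U(i\mid\mathcal S_k)}{U(k\mid\mathcal S_k)}.$$

*3) Analysis:* The cost guarantee is bicriteria: its benchmark has a constant factor more coverage than Theorem 1 requires.

**Theorem 3:** Let $\gamma\le\epsilon$, and consider bid profiles with $\kappa_\gamma(\mathcal N\setminus\{i\})\ge2^{25}$ for every $i$. On these profiles, Algorithm 3 runs in polynomial time, returns a feasible set, and is truthful and individually rational. Under true bids, every set $\mathcal O\subseteq\mathcal N$ with $\kappa_\gamma(\mathcal O)\ge2^{25}$ satisfies
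$$c(\mathcal S)\le\big(1+\ln(2U^*)\big)\,c(\mathcal O),\qquad\text{where }U^*\le K\big(1+\log_2\log_2(1/\gamma)\big).$$

*Proof:* By Lemma 7, $U(\mathcal N\setminus\{i\})=U^*$. By submodularity, every run finds a worker of positive marginal value until it stops, which takes at most $N$ steps. Feasibility follows from Lemma 7 and Theorem 2.

The runs with and without worker $i$ coincide until she is selected. So she wins if $b_i<p_i$ and loses if $b_i>p_i$. The threshold $p_i$ does not depend on her prices, and it is nondecreasing in her bundle. A true bid earns $\max\{0,p_i-c_i\}\ge0$. No bid on a subset of $\Gamma_i^*$ earns more, and winning with any other bundle has infinite cost.

Let $d_t=U^*-U(\mathcal S)$ before step $t$. The marginal values of the workers in $\mathcal O$ sum to at least $d_t$. So the worker selected at step $t$ costs at most $c(\mathcal O)(d_t-d_{t+1})/d_t$. For the last step, this is at most $c(\mathcal O)$. For each earlier step, it is at most $c(\mathcal O)\ln(d_t/d_{t+1})$. These logarithms sum to at most $\ln(2U^*)$, since $d_t>1/2$ before the last step. □

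### D. Summary of Design Details

For $\gamma\le\epsilon$, coverage decides feasibility up to an absolute constant (Theorems 1 and 2), and it can be bought truthfully given enough competition (Theorem 3). Privacy for single labels is the special case in which each label counts as its own worker. Coverage then reduces to $\min_j\sum_{i\in\mathcal S}\phi(q_{i,j})/\ln(1/\gamma)$.

## V. Performance Evaluation

We have not optimized the constants, so we compare growth rates analytically.

### A. Baseline Methods

A *task-wise* mechanism computes each $Y_j$ from the labels of task $j$ alone, with independent randomness across tasks. This class contains INCEPTION's aggregation and perturbation steps under every choice of weights and noise scales.

### B. Settings

In setting I, each of $n$ winners labels all $K$ tasks, with $q_{i,j}=q>0$.

In setting II, $\epsilon=1$, $\gamma=1/K$, $K$ is a perfect square, and all labels are correct. Each task has $a=\lceil\sqrt{\ln K}\rceil$ winners of its own, and $\sqrt K$ further winners label every task.

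### C. Results

**Theorem 4:** In setting I with $\gamma\le\epsilon$, the least feasible $n$ is
$$\Theta\Big(\frac{\ln(1/\gamma)}q+\frac{\sqrt K+\ln(1/\gamma)}{\epsilon\sqrt q}+\frac K\epsilon\Big).$$
Every $\epsilon$-private, $\gamma$-accurate task-wise mechanism needs $n\ge K\ln(1/\gamma)/(3\epsilon\sqrt q)$. For $q=1/K$, this is larger by a factor $\Omega(\sqrt K)$.

*Proof:* Let $\psi(b)=1/q+\sqrt{b/q}/\epsilon+b/\epsilon$, so that $b/\psi(b)\le\phi(qb)\le3b/\psi(b)$. A singleton at $\rho=\gamma$ gives $\kappa_\gamma\le3n/(\psi(1)\ln(1/\gamma))$. Lemma 1 with $A=\mathcal T$ gives $\kappa_\gamma\le9n/\psi(K)$.

Conversely, let $B\sim\mathrm{Bin}(|A|-1,\rho)$. As $1/\psi$ is convex and decreasing,
$$\mathbb E[\phi(q|A_\rho|)]\ge\rho|A|\,\mathbb E\Big[\frac1{\psi(1+B)}\Big]\ge\frac{\rho|A|}{\psi(1+\rho K)}.$$
For $\rho\in[\gamma,1/2]$, we have $\ln(1/\rho)\psi(1+\rho K)\le\psi(1)\ln(1/\gamma)+\psi(K)$, because $\sqrt\rho\ln(1/\rho)\le1$. Hence $n/\kappa_\gamma=\Theta(\psi(1)\ln(1/\gamma)+\psi(K))$, and Corollary 1 gives the first claim.

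For a task-wise mechanism, let $\epsilon_{i,j}$ be the largest log-ratio of output probabilities for task $j$ caused by changing $X_{i,j}$. These maxima can be attained for all $j$ at once, so $\sum_j\epsilon_{i,j}\le\epsilon$. By the coupling in Lemma 2, the laws of $Y_j$ under $x_j^*=\pm1$ have divergence at most $\sqrt q\sum_i\epsilon_{i,j}$. Accuracy forces this divergence to be at least
$$(1-2\gamma)\ln\frac{1-\gamma}\gamma\ge\frac13\ln\frac1\gamma.$$
Summing over $j$ proves the second claim, and substituting $q=1/K$ proves the third. □

Setting II shows why (2) needs a range of densities. For every $A$, the ratio in (2) is at least $a/\ln2$ at $\rho=1/2$, and at least $\sqrt K/(2\ln K)$ at $\rho=\gamma$. Both bounds tend to infinity with $K$. Yet at $A=\mathcal T$ and $\rho=K^{-1/2}$, the ratio is at most $2(a+1)/\ln K$, which tends to zero. By Theorem 1, this winner set is infeasible for large $K$, although it satisfies both Hall's condition and INCEPTION's constraint with unbounded slack.

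## VI. Conclusion

For binary tasks with independent labels, $\epsilon\le1$ and $\gamma\le\min\{\epsilon,1/4\}$, we characterized up to an absolute constant the winner sets that allow worker-level privacy and error $\gamma$ on every task. We also gave a truthful auction that buys such a set when there is enough competition. It remains open whether the factor $\ln\epsilon/\ln\gamma$ can be removed for $\gamma>\epsilon$, and whether the same guarantee is attainable by polynomial-time aggregation.
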